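# A Dichotomy for Cones of Nonnegative Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonnegativity, convexity and being a sum of squares (SOS) are one property for quadratic forms. In degree four they come apart, and Jiang, Li and Zhang [16] arranged six of the resulting cones in a chain where tractable and NP-hard cones are interleaved. In this paper we explain this pattern in every fixed even degree $d\ge4$, by studying all families of closed convex cones of nonnegative forms that are stable under linear substitutions. For families defined by finitely many rational nonnegativity tests and SOS tests, we prove a dichotomy. Either the nonnegativity tests are redundant and weak membership is decidable in polynomial time, or weak membership is NP-hard and the cones have no semidefinite lift in large dimensions. The hardness extends further: every family becomes NP-hard once it is changed by imposing inequalities, or adjoining generators, in boundedly many variables. We also show that a family is an intersection of families with semidefinite lifts exactly when it is stable under Kronecker products with matrix positive semidefinite tensors. Consequences for relaxations of quartic conic programs are discussed.

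**Keywords** Cones of forms · Sums of squares · Complexity dichotomy · Semidefinite lifts · Blenders · Polynomial optimization

**Mathematics Subject Classification** 90C60 · 90C22 · 14P10 · 15A69

## 1 Introduction

Among quadratic forms there is essentially one convex cone that does not depend on coordinates, the positive semidefinite cone, and membership in it is easy to test. Among quartic forms there are many. Jiang, Li and Zhang [16] studied six and placed them in the chain

$$\mathbf{SOP}\subseteq\mathbf{MAT}\subseteq\mathbf{SOSCVX}\subseteq\mathbf{SOS}\cap\mathbf{CVX}\subseteq\mathbf{SOS}\subseteq\mathbf{PSD}.\tag{1}$$

Its members are the sums of powers of linear forms, the matrix positive semidefinite forms, the sos-convex forms [13], the convex sums of squares, the sums of squares, and the nonnegative forms. The second, third and fifth are described by small semidefinite programs. The other three are NP-hard. Since position in the chain does not predict complexity, one is led to ask:

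> What makes a coordinate-free cone of forms tractable, and can the known tractable cones be improved without losing tractability?

The hard cones have been treated one at a time. Hardness of nonnegativity goes back to Murty and Kabadi [19]. Hardness of sums of powers is derived from that of completely positive matrices [4, 14, 16]. Hardness of convexity was open for almost twenty years before Ahmadi et al. [1] proved it, and their construction was adapted to convex sums of squares in [16, Theorem 5.4]. Each reduction relies on an explicit description of its cone.

The same is true of obstructions to semidefinite descriptions. Scheiderer [25] proved that the nonnegative forms have no semidefinite lift outside Hilbert's cases. Analogous theorems hold for separable states [5] and copositive matrices [3], and approximate lifts of separable states are studied in [8]. For constraint satisfaction there are general theorems: Schaefer's complexity dichotomy [24], and the optimality of the SOS hierarchy among semidefinite relaxations of comparable size [17, 18]. We know of no counterpart for cones of forms.

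The appropriate setting was introduced by Reznick [22], who called a closed convex cone of forms a *blender* if it is stable under linear changes of variables. We let the number of variables grow and study all such cones together. The results are summarized in Section 2.3.

## 2 Preliminaries

### 2.1 Notations

An even degree $d\ge4$ is fixed throughout. Let $\mathbf H_n$ be the space of forms of degree $d$ in $n$ variables, identified with super-symmetric tensors. We write $f\bullet g$ for the tensor inner product, $\|f\|$ for its norm, and $\mathbf K^*$ for the dual of a cone $\mathbf K$. For $A\in\mathbf R^{n\times k}$ let $(f\circ A)(z)=f(Az)$. Then

$$f\bullet(a^{\mathrm T}x)^d=f(a),\qquad (f\circ A)\bullet g=f\bullet(g\circ A^{\mathrm T}),\qquad\|f\circ A\|\le\|A\|^d\|f\|.\tag{2}$$

The cones in (1) make sense in every even degree, with $\mathbf{SOP}=\mathbf{PSD}^*$ and $\mathbf{MAT}=\mathbf{SOS}^*$; see [16, 20].

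Let $\xi\in\mathbf R^n$ be a standard Gaussian vector, and put $\Gamma(x)=3^d\,\mathsf E(\xi^{\mathrm T}x)^d$. This is an integer multiple of $(x^{\mathrm T}x)^{d/2}$. Every nonnegative form $w$ satisfies

$$\Gamma\bullet w=3^d\,\mathsf Ew(\xi)\ge\left(\mathsf Ew(\xi)^2\right)^{1/2}\ge\|w\|.\tag{3}$$

The first inequality follows from Hölder's inequality and the hypercontractive bound $\|w(\xi)\|_{L^4}\le3^{d/2}\|w(\xi)\|_{L^2}$. The second holds because the top Hermite component of $w(\xi)$ has second moment $d!\,\|w\|^2$; see [15]. By duality, the unit ball centered at $\Gamma$ lies in $\mathbf{SOP}$.

Let $\ker f=\{a:\partial_af=0\}$, where $\partial_a$ is the directional derivative. Its codimension $\operatorname{ess}f$ is the number of *essential variables* of $f$. We call $f$ *concise* if $\ker f=\{0\}$. Conciseness is an open condition, while $\operatorname{ess}f\le m$ is a closed one.

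**Lemma 2.1** *Let $w(x,y)$ be a form with $x\in\mathbf R^m$. If $\operatorname{ess}w\le m$ and $w_0=w(\cdot,0)$ is concise, then $w(x,y)=w_0(x+My)$ for some matrix $M$.*

*Proof.* The subspace $\ker w$ has codimension at most $m$ and meets $\mathbf R^m\times\{0\}$ trivially. Hence it is a graph $\{(-My,y)\}$, and $w$ is constant along it. □

The *weak membership problem* for cones $\mathbf K_n\subseteq\mathbf H_n$ takes as input a rational $f\in\mathbf H_n$ and a rational $\epsilon>0$. The answer must be yes if the ball of radius $\epsilon$ around $f$ lies in $\mathbf K_n$, and no if it misses $\mathbf K_n$. NP-hardness refers to polynomial-time Turing reductions.

A set has a *semidefinite lift of size $r$* if it is a linear image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

### 2.2 Introducing the Families of Cones

**Definition 2.1** *A family $\mathbf K$ is a sequence of closed convex cones $\mathbf K_n\subseteq\mathbf{PSD}_n$, not all zero, such that $f\circ A\in\mathbf K_k$ whenever $f\in\mathbf K_n$ and $A\in\mathbf R^{n\times k}$.*

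All six members of (1) are families. Substitutions of rank one show that every family contains $\mathbf{SOP}$. By (2), the dual of a family is a family. So are intersections and finite sums of families, the sums being closed by (3). In particular, $(\mathbf S\cap\mathbf L)^*=\mathbf S^*+\mathbf L^*$.

A nonzero element of a cone is *extreme* if it spans an extreme ray. Every member of a closed convex cone of nonnegative forms is a finite sum of extreme elements.

**Definition 2.2** *A family $\mathbf L$ is local if there is an $m$ such that $f\in\mathbf L_n$ whenever $f\circ A\in\mathbf L_m$ for all $A\in\mathbf R^{n\times m}$. A family $\mathbf G$ is locally generated if there is an $m$ such that every member is a sum of members with at most $m$ essential variables. A local modification replaces a family $\mathbf S$ by $\mathbf S\cap\mathbf L$ with $\mathbf L$ local, or by $\mathbf S+\mathbf G$ with $\mathbf G$ locally generated.*

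**Lemma 2.2** *A family is local if and only if its dual is locally generated.*

*Proof.* The members of $\mathbf L_n^*$ with at most $m$ essential variables are exactly the forms $w\circ A^{\mathrm T}$ with $w\in\mathbf L_m^*$ and $A\in\mathbf R^{n\times m}$. They constitute a closed set, stable under scaling, whose convex hull is closed by (3). By (2), the dual of this hull is $\{f:f\circ A\in\mathbf L_m\text{ for all }A\}$. The bipolar theorem gives the claim. □

We next describe how families are usually specified. For $f\in\mathbf H_n$ and $w\in\mathbf H_k$, define a form in the entries of $X\in\mathbf R^{n\times k}$ by

$$f_w(X)=(f\circ X)\bullet w.$$

If $w=\sum_jc_j(a_j^{\mathrm T}z)^d$, then $f_w(X)=\sum_jc_jf(Xa_j)$. Thus $f_w\ge0$ is a general linear inequality among the values of $f$ at fixed linear combinations of $k$ arbitrary points. Note that

$$(f\circ A)_w(X)=f_w(AX),\qquad f_w(X)=w_f(X^{\mathrm T}),\qquad f_w(xz^{\mathrm T})=f(x)w(z).\tag{4}$$

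**Definition 2.3** *A nonnegativity test requires $f_w$ to be nonnegative, where $w$ is a fixed nonzero nonnegative form. An SOS test requires $f_w$ to be SOS, where $w$ is a fixed nonzero SOS form. A test is rational if $w$ has rational coefficients.*

The assumptions on $w$ ensure that powers of linear forms pass the test. By (4), each test defines a family, and a nonnegativity test defines a local one. The choice $w=z_1^d$ gives $\mathbf{PSD}$ and $\mathbf{SOS}$. The choice $w=z_1^{d-2}z_2^2$ gives $\mathbf{CVX}$ and $\mathbf{SOSCVX}$. Using Gram matrices, a family defined by finitely many SOS tests has lifts of size $O(n^{d/2})$.

If $f\in\mathbf K$ and $w\in\mathbf K^*$, then $f_w$ is always nonnegative. Our last notion asks for more.

**Definition 2.4** *A family $\mathbf K$ is sos-closed if $f_w$ is SOS for all $f\in\mathbf K$ and $w\in\mathbf K^*$, in any numbers of variables.*

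By (4), a family is sos-closed if and only if its dual is.

### 2.3 Contributions and Organization of the Paper

In Section 3 we prove our main hardness result (Theorem 3.1). Any local modification that changes a family produces one that is NP-hard and not sos-closed. The initial family is arbitrary, and need not be semialgebraic or computable. The theorem covers all the hard cones in (1), as well as $\mathbf{CVX}$. Since no description of the cone is available, the reduction is built from the extreme rays of its dual.

Section 4 concerns semidefinite lifts. A family that is not sos-closed has no lift in large dimensions, and its approximations of accuracy $1/n$ need size $\exp(n^{\Omega(1)})$ (Theorem 4.1). Conversely, the sos-closed families are exactly the intersections of families with lifts, and exactly those stable under Kronecker products with $\mathbf{MAT}$ (Theorem 4.2).

Section 5 combines these results into the dichotomy for families defined by finitely many rational tests (Theorem 5.1). In Section 6 we return to quartic conic programming. We do not prove NP-hardness for every family that fails to be sos-closed, and we end with a question about that case.

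## 3 Complexity of Local Modifications

**Theorem 3.1** *Let $\mathbf K$ be a local family, a locally generated family, or a family obtained from any family by finitely many local modifications, at least one of which changes it. Then weak membership in $\mathbf K$ is NP-hard, and $\mathbf K$ is not sos-closed.*

The proof occupies this section.

### 3.1 Duality

The following use of the ellipsoid method is standard; compare [4, 6].

**Lemma 3.2** *The weak membership problems for a family and its dual reduce to each other in polynomial time.*

*Proof.* Take an integer $R\ge\|\Gamma\|+1$, polynomially bounded in $n$, and let $\mathbf Q=\{w\in\mathbf K_n^*:\|w\|\le R\}$. This convex body contains the unit ball around $\Gamma$. A point of norm at most $R$ has the same distance to $\mathbf Q$ as to $\mathbf K_n^*$, so a weak membership oracle for $\mathbf K_n^*$ gives one for $\mathbf Q$. By the Yudin–Nemirovski theorem [11, Section 4.3], linear functions can then be approximately minimized over $\mathbf Q$ in polynomial time. Finally, $\min_{w\in\mathbf Q}f\bullet w=-R\operatorname{dist}(f,\mathbf K_n)$. □

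Both conclusions of Theorem 3.1 are therefore invariant under duality. Considering the last modification that changes the family, and dualizing if necessary, we may assume

$$\mathbf K=\mathbf S\cap\mathbf L\ne\mathbf S,$$

where $\mathbf L$ is local and $\mathbf S$ is either a family or the sequence of full spaces $\mathbf H_n$. Put

$$\mathbf D=\mathbf S^*,\qquad\mathbf C=\mathbf K^*=\mathbf D+\mathbf L^*.$$

Since $\mathbf C\ne\mathbf D$, some $\mathbf C_n$ has an extreme element outside $\mathbf D_n$. By Lemma 2.2, all such elements have boundedly many essential variables. Let $m$ be the largest number that occurs, over all $n$. Thus

$$w\text{ extreme in }\mathbf C_n,\quad w\notin\mathbf D_n\quad\Longrightarrow\quad\operatorname{ess}w\le m.\tag{5}$$

### 3.2 A Face That Encodes a Sign

For $\mathbf K=\mathbf{PSD}$ and $d=4$, the form $(x^2-y^2)^2$ forces $y=\pm x$. The next lemma provides a substitute for it in general. Here $x,y\in\mathbf R^m$.

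**Lemma 3.3** *There are $G\in\mathbf K_{2m}$, a concise form $u\in\mathbf C_m\setminus\mathbf D_m$, a matrix $M\in\mathbf R^{m\times m}$ and vectors $p,q\in\mathbf R^m$ such that:*

1. *$G\bullet u(x+My)=G\bullet u(x-My)=0$;*
2. *if $w\in\mathbf C_{2m}$ is nonzero and $G\bullet w=0$, then $w(\cdot,0)$ is a positive multiple of $u$;*
3. *$\nabla^3u(p)[Mq,Mq,Mq]=1$.*

*Proof.* Write $\bar w(x,y)=\frac12(w(x,y)+w(x,-y))$, and let $\mathbf E$ be the cone of members of $\mathbf C_{2m}$ that are even in $y$. Every extreme element of $\mathbf E$ equals $\bar w$ for some extreme element $w$ of $\mathbf C_{2m}$. To see this, decompose it in $\mathbf C_{2m}$ and take even parts.

Let $\mathbf U$ be the set of forms $v$, even in $y$, such that $v(\cdot,0)$ is concise and outside $\mathbf D_m$, and $v$ has degree at least four in $y$. This set is open in the space of forms even in $y$, and is stable under positive scaling. We claim that it contains an extreme element of $\mathbf E$.

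Suppose not. Restricting a form that attains the bound in (5) to its essential variables, we get a concise extreme element $f$ of $\mathbf C_m$ outside $\mathbf D_m$. Decompose

$$\tfrac12\big(f(x+y)+f(x-y)\big)=\sum_j\bar w_j(x,y),\tag{6}$$

where $\bar w_j$ is extreme in $\mathbf E$ and $w_j$ is extreme in $\mathbf C_{2m}$. Substitute $y=tx$. Extremality of $f$ gives $w_j(x,tx)=\tau_j(t)f(x)$ for nonnegative polynomials $\tau_j$, and

$$\tfrac12\big((1+t)^d+(1-t)^d\big)=\sum_j\tfrac12\big(\tau_j(t)+\tau_j(-t)\big).\tag{7}$$

We first show that $f$ is positive definite. If $\tau_j(0)>0$, then $\bar w_j$ has degree at most two in $y$, because $\bar w_j\notin\mathbf U$. Its quadratic part in $y$ is nonnegative, as one sees by scaling $y$. Hence $\bar w_j(x,y)\ge\tau_j(0)f(x)$. The same inequality is trivial if $\tau_j(0)=0$. Since $\sum_j\tau_j(0)=1$, equation (6) shows that $f$ is midpoint convex, and therefore convex. If $f(a)=0$, then $0\le f(x+ta)\le\frac12f(2x)$ for all $t$. A bounded polynomial is constant, so $a\in\ker f=\{0\}$.

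Now fix $j$ such that $\tau_j(t_0)>0$ for some $t_0$. Then $w_j\notin\mathbf D$, since it has a positive multiple of $f$ as a restriction. By (5) and Lemma 2.1, applied in the coordinates $(x,y-t_0x)$, we have $w_j(x,y)=f(Ax+By)$ for some matrices $A,B$. There are two cases.

- If $\tau_j(0)=0$, then $f(Ax)\equiv0$. So $A=0$, and $\tau_j$ is a multiple of $t^d$.
- If $\tau_j(0)>0$, then $f(By)=\bar w_j(0,y)\equiv0$, since $\bar w_j$ has degree at most $2<d$ in $y$. So $B=0$, and $\tau_j$ is constant.

Thus the right side of (7) has no $t^2$ term, whereas the left side has one. This proves the claim.

Apply Straszewicz's theorem [23, Theorem 18.6] to a compact base of $\mathbf E$. Exposed points are dense among extreme points, so some $v\in\mathbf U$ spans an exposed ray of $\mathbf E$. Let $G$, even in $y$, be a form whose inner product is nonnegative on $\mathbf E$ and vanishes there exactly on this ray. Since $G\bullet w=G\bullet\bar w$, we have $G\in\mathbf K_{2m}$, and part 2 holds with $u=v(\cdot,0)$.

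Write $v=\bar w$ with $w$ extreme in $\mathbf C_{2m}$. By (5) and Lemma 2.1, $w=u(x+My)$ for some $M$, which gives part 1. Finally, $t\mapsto u(x+tMy)$ has degree at least four for some $x,y$. Its third derivative is nonzero at some $t$. Taking $p=x+tMy$ and $q$ a suitable multiple of $y$ gives part 3. □

### 3.3 The Reduction

A *parity system* $\Phi$ is a list of equations $s_is_js_k=b$ in unknowns $s\in\{\pm1\}^N$, where $i,j,k$ are distinct and $b=\pm1$. Let $\mathsf E_e$ denote the average over the equations $e=(i,j,k,b)$. Put

$$\phi(s)=\mathsf E_e\,b\,s_is_js_k,\qquad\operatorname{val}\Phi=\max_{s\in\{\pm1\}^N}\phi(s).$$

Since $\phi$ is odd and multilinear, $|\phi|\le\operatorname{val}\Phi$ on $[-1,1]^N$. We use two known results, both valid for every $\eta\in(0,\frac12)$.

- (Håstad [12]) It is NP-hard to distinguish $\operatorname{val}\Phi\ge\frac12$ from $\operatorname{val}\Phi\le\eta$.
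- (Grigoriev [10], Schoenebeck [26]) For every $D$ there is a system with $\operatorname{val}\Phi\le\eta$ such that, for every $c<1$, the function $c-\phi$ on $\{\pm1\}^N$ is not a sum of squares of polynomials of degree at most $D$.

Let $n=(N+1)m$, with variables $x,y^1,\dots,y^N\in\mathbf R^m$. An assignment $s$ will be represented by

$$W_s=u\Big(x+\sum_is_iMy^i\Big)\in\mathbf C_n.$$

**Proposition 3.4** *There are $\eta\in(0,\frac12)$ and rational forms $F_1,F_{-1}\in\mathbf H_{4m}$ such that, for every parity system $\Phi$, the form $F_\Phi=\mathsf E_e\,F_b(x,y^i,y^j,y^k)$ has the following properties:*

1. *on $\{\pm1\}^N$, the function $\frac14-\phi(s)-F_\Phi\bullet W_s$ is a sum of nonnegative functions of three signs each;*
2. *$F_\Phi\in\mathbf S_n$, and if $\operatorname{val}\Phi\le\eta$ then $F_\Phi\in\mathbf K_n$.*

*Proof.* For $w(x,y^1,y^2,y^3)\in\mathbf H_{4m}$, let $w_0$ be its restriction to $x$, and $w_i$ its restriction to $(x,y^i)$, the other variables being set to zero. Define linear functionals

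$$\gamma(w)=\sum_{i=1}^3G\bullet w_i,\qquad h(w)=\frac{\partial^3}{\partial t_1\partial t_2\partial t_3}\,w(p,t_1q,t_2q,t_3q)\Big|_{t=0}.$$

Then $\gamma\ge0$ on $\mathbf C_{4m}$. We claim that for $w\in\mathbf C_{4m}$,

$$\gamma(w)=0,\quad h(w)\ne0\quad\Longrightarrow\quad w_0\text{ is a positive multiple of }u.\tag{8}$$

If some $w_i$ with $1\le i\le3$ is nonzero, this is part 2 of Lemma 3.3. Otherwise the nonnegative polynomial $w(p,t_1q,t_2q,t_3q)$ vanishes on the coordinate axes. Its Hessian at the origin is positive semidefinite with zero diagonal, hence zero. Nonnegativity then forces its cubic part to vanish, so $h(w)=0$.

*Choice of the forms.* Define $\delta>0$ by $\delta\,\Gamma\bullet u(x+My^1+My^2+My^3)=\frac1{16}$. The compact sets

$$\mathbf N_\lambda=\{w\in\mathbf C_{4m}:\ \Gamma\bullet w=1,\ |h(w)|\ge\lambda\gamma(w)+\delta\}$$

decrease as $\lambda>0$ grows. By (8), their intersection lies in the open set where $w_0$ is concise and outside $\mathbf D_m$. Fix $\lambda$ so large that $\mathbf N_\lambda$ itself lies in this open set.

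Put $\rho(w)=\lambda\gamma(w)+\delta\,\Gamma\bullet w$, and call $w\in\mathbf C_{4m}$ *critical* if $|h(w)|>\rho(w)$. A critical form is a positive multiple of a member of $\mathbf N_\lambda$. There is therefore a constant $R>0$ such that every critical $w$ satisfies:

(a) $w_0$ is concise and outside $\mathbf D_m$;

(b) if $w=w_0(x+M_1y^1+M_2y^2+M_3y^3)$, then $\|M_iq\|\le R$ for $i=1,2,3$.

For (b), note that $\partial_{M_iq}w_0$ is the derivative of $w$ in the direction $q$ of the block $y^i$, restricted to $y^1=y^2=y^3=0$. This derivative is bounded on $\mathbf N_\lambda$. On the other hand, $\min_{\|a\|=1}\|\partial_aw_0\|$ is continuous and positive on the compact set $\mathbf N_\lambda$.

Let $F_b$ be a rational form within distance $\delta$ of the form representing the functional $3\rho-bh$. By (3), $\rho(w)\ge\delta\|w\|$ on $\mathbf C_{4m}$, so

$$2\rho(w)-bh(w)\le F_b\bullet w\le4\rho(w)-bh(w)\qquad\forall\,w\in\mathbf C_{4m}.\tag{9}$$

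For $W\in\mathbf H_n$, let $W_e$ be its restriction to $(x,y^i,y^j,y^k)$, and $W_0$ its restriction to $x$. By (2), $F_\Phi\bullet W=\mathsf E_e\,F_b\bullet W_e$.

*Part 1.* For $w=(W_s)_e$, Lemma 3.3 gives $\gamma(w)=0$ and $h(w)=s_is_js_k$. Since $\Gamma$ is invariant under sign changes, $\rho(w)=\frac1{16}$. By (9),

$$\tfrac14-b\,s_is_js_k-F_b\bullet(W_s)_e\ge0.$$

The left side depends only on $s_i,s_j,s_k$. Averaging over $e$ proves part 1.

*Part 2.* If $W\in\mathbf C_n$ and no $W_e$ is critical, then $F_\Phi\bullet W\ge0$ by (9). By (a), this applies to every $W\in\mathbf D_n$. Hence $F_\Phi\in\mathbf S_n$.

To prove $F_\Phi\in\mathbf K_n$, it remains to consider an extreme $W\in\mathbf C_n$ for which some $W_e$ is critical. By (a), $W_0$ is concise and $W\notin\mathbf D_n$. So (5) and Lemma 2.1 give

$$W=W_0\Big(x+\sum_iM_iy^i\Big).$$

Set $a_i=M_iq$ if $\|M_iq\|\le R$, and $a_i=0$ otherwise. Let $T=\nabla^3W_0(p)$.

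Consider an equation $e$. If all three of its indices satisfy the norm bound, then $h(W_e)=T[a_i,a_j,a_k]$. If one violates it, then $T[a_i,a_j,a_k]=0$, and $W_e$ is not critical by (b). In both cases,

$$b\,h(W_e)\le b\,T[a_i,a_j,a_k]+\rho(W_e).$$

Together with (9) and $\rho(W_e)\ge\delta\|W_0\|$, this yields

$$F_\Phi\bullet W\ge\delta\|W_0\|-\mathsf E_e\,b\,T[a_i,a_j,a_k].$$

Fix unit vectors $\ell_r$ whose tensor cubes form a basis of the symmetric trilinear forms on $\mathbf R^m$. Then $T=\sum_rc_r\ell_r^{\otimes3}$ with $\sum_r|c_r|\le C\|W_0\|$, where $C>0$ is independent of $\Phi$ and $W$. Therefore

$$\mathsf E_e\,b\,T[a_i,a_j,a_k]=\sum_rc_r\,\phi(\ell_r^{\mathrm T}a_1,\dots,\ell_r^{\mathrm T}a_N)\le CR^3\|W_0\|\operatorname{val}\Phi.$$

Thus $F_\Phi\bullet W\ge0$ whenever $\operatorname{val}\Phi\le\eta:=\min\{\frac14,\delta/(CR^3)\}$. □

*Proof of Theorem 3.1.* The two forms $F_{\pm1}$ are fixed, so $F_\Phi$ is computable in polynomial time. Both $\|\Gamma\|$ and $\|W_s\|$ are polynomially bounded in $n$. Choose a rational $\epsilon>0$, of inverse polynomial size, with $\epsilon(\|\Gamma\|+1)\|W_s\|<\frac14$ for all $s$. Consider the ball of radius $\epsilon$ around $F_\Phi+\epsilon\Gamma$.

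If $\operatorname{val}\Phi\le\eta$, the ball lies in $F_\Phi+\mathbf{SOP}_n\subseteq\mathbf K_n$. If $\phi(s)\ge\frac12$ for some $s$, then $F_\Phi\bullet W_s\le-\frac14$. Every point of the ball then has negative inner product with $W_s$, so the ball misses $\mathbf K_n$. Håstad's theorem gives NP-hardness.

Suppose next that $\mathbf K$ is sos-closed, and let $\operatorname{val}\Phi\le\eta$. Then $(F_\Phi)_u$ is SOS. The quantity $F_\Phi\bullet W_s$ is its value at the matrix $[I,s_1M,\dots,s_NM]^{\mathrm T}$, which is affine in $s$. Moreover, a nonnegative function of three signs is the square of a polynomial of degree at most three. By part 1 of Proposition 3.4, $\frac14-\phi$ is thus a sum of squares of polynomials of degree at most $\max\{3,d/2\}$ on the cube. This contradicts the theorem of Grigoriev and Schoenebeck. □

We remark that the instances $F_\Phi$ always lie in $\mathbf S$. So a local property remains NP-hard to test on any family that does not already imply it. The case $\mathbf S=\mathbf{SOS}$, $\mathbf L=\mathbf{CVX}$, $d=4$ is the hardness of convexity for sums of squares proved in [16, Theorem 5.4].

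## 4 Cones with Semidefinite Lifts

### 4.1 The Obstruction

The lower bounds are stated for two nested families. They apply to every set between the two, whether or not that set is invariant. Let $\mathbf B_n$ be the unit ball of $\mathbf H_n$.

**Theorem 4.1** *Let $\mathbf K\subseteq\mathbf K'$ be families. Suppose that $f_w$ is not SOS for some $f\in\mathbf K_k$ and $w\in(\mathbf K'_l)^*$. Then:*

1. *for $n\ge k+l$, no set $\mathbf Q$ with $\mathbf K_n\subseteq\mathbf Q\subseteq\mathbf K'_n$ has a semidefinite lift;*
2. *there are $c,n_0>0$, depending on $f$ and $w$, such that whenever $\min\{n,1/\epsilon\}\ge n_0$, every lift of a set $\mathbf Q$ with $\mathbf K_n\cap\mathbf B_n\subseteq\mathbf Q\subseteq\mathbf K'_n+\epsilon\mathbf B_n$ has size at least $\exp(\min\{n,1/\epsilon\}^c)$.*

We use the factorization principle of Gouveia, Parrilo and Thomas [9]. If $\mathbf Q$ has a lift of size $r$, there are positive semidefinite matrices $U_g,V_\ell$ of order at most $r+1$ such that

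$$\ell(g)=\operatorname{tr}(U_gV_\ell)\tag{10}$$

for every $g\in\mathbf Q$ and every affine function $\ell$ nonnegative on $\mathbf Q$.

To recall why, pass to a face so that the affine section contains a positive definite matrix. Let $\pi$ be the projection. Semidefinite duality writes $\ell(\pi U)=\operatorname{tr}(UV)+\mu$ on the section, with $V\succeq0$ and $\mu\ge0$. One extra diagonal entry absorbs $\mu$. These conditions are semialgebraic, so $V_\ell$ may be chosen as a semialgebraic function of $\ell$ [2].

The passage to a smooth point in the next proof is Scheiderer's idea [25]; see also [5]. For $\mathbf K'=\mathbf{PSD}$, part 1 is essentially his argument. Here it is applied to an arbitrary valid inequality.

*Proof of Theorem 4.1, part 1.* Let $P=f_w$, and suppose that $\mathbf Q$ has a lift. For $A\in\mathbf R^{k\times n}$ and $B\in\mathbf R^{n\times l}$, the form $f\circ A$ lies in $\mathbf Q$, and $w\circ B^{\mathrm T}$ defines a functional nonnegative on $\mathbf Q$. Their inner product is $P(AB)$. By (10),

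$$P(AB)=\big\|U_A^{1/2}Z(B)\big\|_F^2,$$

where $Z(B)=V_B^{1/2}$ is a semialgebraic function of $B$.

A semialgebraic map is analytic on a dense open set [2]. Choose $B_0$ in this set. Since $n\ge k+l$, there is a matrix $A$ with $AA^{\mathrm T}=I$ and $AB_0=0$. Then

$$P(X)=\big\|U_A^{1/2}Z(B_0+A^{\mathrm T}X)\big\|_F^2.$$

Thus $P$ is a finite sum of squares of functions analytic at $X=0$. Taking the lowest homogeneous part of the Taylor expansion expresses the form $P$ as a sum of squares of forms, a contradiction. □

Part 2 is proved in Appendix A.

### 4.2 Alternative Characterizations

For $f\in\mathbf H_n$ and $\theta\in\mathbf H_r$, let $f\boxtimes\theta\in\mathbf H_{nr}$ be the form whose tensor is the Kronecker product of their tensors. It is determined by linearity in $\theta$ and the rule

$$\big(f\boxtimes(a^{\mathrm T}z)^d\big)(Y)=f(Ya),\qquad Y\in\mathbf R^{n\times r}.$$

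Every family is therefore stable under Kronecker products with $\mathbf{SOP}$. Stability under the next cone in (1) is what governs semidefinite descriptions.

**Theorem 4.2** *For a family $\mathbf K$, the following statements are equivalent:*

1. *$\mathbf K$ is sos-closed;*
2. *$\mathbf K$ is defined by countably many SOS tests;*
3. *$\mathbf K$ is an intersection of families that have semidefinite lifts in every dimension;*
4. *$f\boxtimes\theta\in\mathbf K$ for all $f\in\mathbf K$ and $\theta\in\mathbf{MAT}$.*

*Proof.* Assume statement 1. Choose countably many nonzero $w_j\in\mathbf K^*$ that are dense in every $\mathbf K_n^*$. Each $w_j$ is SOS, as one sees by taking $f=z^d$ in Definition 2.4. Members of $\mathbf K$ pass all the corresponding SOS tests. Conversely, if $f\in\mathbf H_n$ passes them, then $f\bullet w_j=f_{w_j}(I)\ge0$ for all $w_j\in\mathbf K_n^*$, so $f\in\mathbf K_n$. This proves statement 2, which implies statement 3.

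By Theorem 4.1, a family with lifts in every dimension is sos-closed. An intersection of sos-closed families is sos-closed: its dual is the closure of the sum of the duals, $f_w$ is linear in $w$, and the SOS cone is closed. So statement 3 implies statement 1.

It remains to compare statements 1 and 4. The two identities below are linear in $\theta$ and immediate when $\theta$ is a power of a linear form, so they hold for all $\theta$.

Let $X_a$ be the matrix of the map $Y\mapsto Ya$. For $w\in\mathbf K_{nr}^*$,

$$(f\boxtimes\theta)\bullet w=\theta\bullet P,\qquad P(a)=f_w(X_a).$$

Under statement 1, $P$ is SOS, so this number is nonnegative for $\theta\in\mathbf{MAT}$. Statement 4 follows.

Conversely, let $w\in\mathbf K_k^*$ and $r=nk$. Identify $\mathbf R^r$ with $\mathbf R^{n\times k}$, and let $Jz\in\mathbf R^{n\times r}$ be the matrix of $X\mapsto Xz$. Then

$$\theta\bullet f_w=\big((f\boxtimes\theta)\circ J\big)\bullet w.$$

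Under statement 4, this is nonnegative for all $\theta\in\mathbf{MAT}$. Hence $f_w\in\mathbf{MAT}^*=\mathbf{SOS}$. □

## 5 The Dichotomy

**Theorem 5.1** *Let $d\ge4$ be even, and let $\mathbf K$ be defined by a nonempty finite list of rational nonnegativity tests and SOS tests.*

1. *Suppose that the SOS tests imply the nonnegativity tests in every dimension. Then $\mathbf K_n$ has a lift of size $O(n^{d/2})$, and weak membership in $\mathbf K$ and in $\mathbf K^*$ is decidable in polynomial time.*
2. *Otherwise, weak membership in $\mathbf K$ and in $\mathbf K^*$ is NP-hard. For large $n$, neither $\mathbf K_n$ nor $\mathbf K_n^*$ has a semidefinite lift, and their approximations obey the lower bound in part 2 of Theorem 4.1.*

Gärtner, Magron and Vallentin [7] give a polynomial-time treatment of the SOS cone itself. For a general SOS test, the image of $f\mapsto f_w$ may miss the interior of that cone. We therefore need an error bound that is uniform in $n$.

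**Lemma 5.2** *Let $w\in\mathbf H_k$ be SOS. There are $C,\alpha>0$ with the following property. If $n\ge d$, $f\in\mathbf H_n$, $\|f\|\le1$, and $f_w$ is within distance $\epsilon\le1$ of the SOS cone, then $(f+n^C\epsilon^\alpha\Gamma)_w$ is SOS.*

*Proof.* The constant $C$ may increase from line to line. Let $\mathbf V_n$ be the set of forms $q(X)$ of degree $d/2$ such that $g_w-q^2$ is SOS for some $g\in\mathbf H_n$. It is a linear space, by the parallelogram identity.

By (4), these spaces are stable under $q(X)\mapsto q(AX)$. Taking $A$ diagonal shows that $\mathbf V_n$ is graded by the degrees in the separate rows of $X$. Also, its members involving only a given set $I$ of $d$ rows form a copy of $\mathbf V_d$. In monomial coordinates, the orthogonal projector $\Pi$ onto $\mathbf V_n$ and its complement $\Pi^\perp$ are block diagonal for this grading.

Let $Q\succeq0$ be a Gram matrix of a form within distance $\epsilon$ of $f_w$. Set the rows outside $I$ to zero. The corresponding principal submatrix $Q_I$ is a Gram matrix of a form within distance $\epsilon$ of $(f_I)_w$, where $f_I$ is the restriction of $f$.

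The possible triples $(f_I,Q_I,\epsilon)$ lie in one compact semialgebraic set, independent of $n$ and $I$. On this set, $\operatorname{tr}(Q_I\Pi_I^\perp)$ vanishes when $\epsilon=0$, by the definition of $\mathbf V_d$. The Łojasiewicz inequality [2, Section 2.6] bounds it by $C\epsilon^{2\alpha}$ for some $\alpha\in(0,1]$. Summing over $I$ gives

$$\operatorname{tr}Q\le n^C,\qquad\operatorname{tr}(Q\Pi^\perp)\le n^C\epsilon^{2\alpha}.$$

Consequently,

$$\|Q-\Pi Q\Pi\|_F\le2\sqrt{\operatorname{tr}Q\,\operatorname{tr}(Q\Pi^\perp)}\le n^C\epsilon^\alpha.$$

Hence $f_w=\sigma+e$, where $\sigma$ has Gram matrix $\Pi Q\Pi$ and $\|e\|\le n^C\epsilon^\alpha$.

Both $\Gamma_w$ and $(\Gamma+f)_w$ are SOS, since $\Gamma$ and $\Gamma+f$ lie in $\mathbf{SOP}$. Thus $f_w$, and hence $e$, lies in the span of products of two members of $\mathbf V_n$. Each graded component $e'$ of $e$ involves at most $d$ rows. It therefore lies in a copy of the fixed space spanned by squares of members of $\mathbf V_d$. Expanding $e'$ in a fixed basis of such squares gives a form $g'$ with $\|g'\|\le C\|e'\|$ for which $e'+g'_w$ is SOS.

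Summing over the components, we obtain $g$ with $\|g\|\le n^C\epsilon^\alpha$ such that $(f+g)_w$ is SOS. Since $n^C\epsilon^\alpha\Gamma-g\in\mathbf{SOP}$, the lemma follows. □

*Proof of Theorem 5.1.* In case 1, $\mathbf K$ is defined by its SOS tests $w_j$, which gives the lift. For weak membership, rescale so that $\|f\|\le1$, and add dummy variables if $n<d$. For each $j$, minimize the distance from $f_{w_j}$ to the form with Gram matrix $Q$, over the convex body $\{Q\succeq0:\operatorname{tr}Q\le n^C\}$. The ellipsoid method does this to polynomially many bits in polynomial time [11].

If $f\in\mathbf K_n$, all the minima are zero, by the trace bound in the proof of Lemma 5.2. If all of them are at most $\epsilon'\le1$, the lemma gives $\operatorname{dist}(f,\mathbf K_n)\le n^C(\epsilon')^\alpha\|\Gamma\|$. Choosing $\epsilon'$ so that this is below the given tolerance decides weak membership. Lemma 3.2 handles the dual.

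In case 2, the nonnegativity tests define a local family. Either $\mathbf K$ equals it, or $\mathbf K$ is a local modification that changes the family defined by the SOS tests. Theorem 3.1, duality, and Theorem 4.1 with two equal families give all the assertions. □

The families $\mathbf{SOS}$, $\mathbf{MAT}$ and $\mathbf{SOSCVX}$ fall under case 1. The families $\mathbf{PSD}$, $\mathbf{SOP}$ and $\mathbf{SOS}\cap\mathbf{CVX}$ fall under case 2. This accounts for the weak membership complexity of the whole chain (1).

## 6 Quartic Conic Programming

Let $d=4$. It was shown in [16] that many quartic optimization models, including biquadratic assignment and extreme tensor eigenvalues, can be written as

$$\max\{c\bullet w:\ a_i\bullet w=b_i\ \ \forall\,i,\ \ w\in\mathbf{SOP}_n\}.$$

That paper ends by proposing to relax $\mathbf{SOP}$ to $\mathbf{MAT}$, and leaves enhancements of this relaxation for future work. No family with semidefinite lifts provides one.

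**Corollary 6.1** *If a family $\mathbf K$ has semidefinite lifts in infinitely many dimensions, of any sizes, then $\mathbf{MAT}\subseteq\mathbf K\subseteq\mathbf{SOS}$. In particular, relaxing $\mathbf{SOP}$ to $\mathbf K$ never gives a better bound than relaxing it to $\mathbf{MAT}$. If all members of $\mathbf K$ pass a nonnegativity test, then they also pass the SOS test with the same $w$.*

*Proof.* By Theorem 4.1, $\mathbf K$ is sos-closed. If all members pass the nonnegativity test given by $w$, then $w\in\mathbf K^*$, and the last assertion follows. Taking $w=z^4$ gives $\mathbf K\subseteq\mathbf{SOS}$. The same applies to the sos-closed family $\mathbf K^*$, so $\mathbf K\supseteq\mathbf{MAT}$. □

One might instead strengthen the relaxation by cutting planes, without asking for a lift. Theorem 3.1 shows that a single new inequality, taken in all coordinate systems, already leads to an NP-hard cone.

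**Example 6.1** *Let $g=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4$ be the Choi–Lam form, which is nonnegative but not SOS. The inequalities $w\bullet(g\circ A)\ge0$ are valid for $\mathbf{SOP}$ and cut off part of $\mathbf{MAT}$; see [16, Example 3.2]. Imposing them on $\mathbf{MAT}$ for all $A$ gives an NP-hard family with no lift in large dimensions. The same holds for its dual, the closed cone generated by $\mathbf{SOS}$ and the forms $g\circ A$.*

These results are consistent with the usual hierarchies, such as the condition that $(x^{\mathrm T}x)^rf$ be SOS. That condition depends on a Euclidean norm and is not stable under linear substitutions, a phenomenon examined by Reznick [21]. Corollary 6.1 shows that every semidefinite improvement must give up this stability.

Finally, Theorem 4.1 applies to every family that is not sos-closed, whereas our NP-hardness proof needs the bound (5). The following problem remains open.

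**Question 6.1** *Under a standard complexity assumption, must every family with polynomial-time weak membership be sos-closed?*

## A Proof of Theorem 4.1, Part 2

A function $\Delta$ on $\{\pm1\}^\mu$ is a *pseudo-density of degree $2D$* if $\mathsf E\Delta=1$ and $\mathsf E\Delta p^2\ge0$ for all polynomials $p$ of degree at most $D$. Expectations here are uniform.

We use the theorem of Lee, Raghavendra and Steurer [18, Theorem 3.8]. Suppose that $\psi:\{\pm1\}^\mu\to[0,1]$ satisfies $\mathsf E\Delta\psi<-\beta$ for such a $\Delta$ and some $\beta\in(0,1]$. For $N\ge2\mu$, consider the matrix with entries $\psi(s_S)$, indexed by $s\in\{\pm1\}^N$ and the $\mu$-element subsets $S$ of $\{1,\dots,N\}$. Every factorization $\psi(s_S)=\operatorname{tr}(U_SV_s)$ by positive semidefinite matrices has order at least

$$\left(\frac{c_0\beta N}{D\mu^2\|\Delta\|_\infty\log N}\right)^{D/2}\left(\frac{\beta}{\|\Delta\|_\infty}\right)^{3/2}\sqrt{\mathsf E\psi},\tag{11}$$

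where $c_0>0$ is absolute. Stronger lifting theorems are now available [17], and we do not optimize the exponent.

Put $\kappa=kl$. Normalize so that $\|f\|\le\kappa^{-d/2}$ and $\|w\|\le1$, and let $P=f_w$. Implicit constants below depend only on $P$. For a large integer $D$, set

$$t=D^{-d/2-2},\qquad b=t^{-(d+1)},\qquad\mu=\kappa b^2.$$

Split $z\in\{\pm1\}^\mu$ into $\kappa$ blocks of length $b^2$. Let $X(z)\in\mathbf R^{k\times l}$ be the matrix of block sums divided by $b$, and define

$$\psi_0(z)=P(X(z))+1/b.$$

Then $1/b\le\psi_0\le2b^d$.

The rescaling in the next lemma is similar to the obstruction to trigonometric sums of squares in [27, Theorem 10.10].

**Lemma A.1** *For all large $D$, every sum of squares $\sigma$ of polynomials of degree at most $D$ satisfies $\mathsf E|\psi_0-\sigma|\ge b^{-\kappa-1}$.*

*Proof.* For $\theta\in\mathbf R^\kappa$, define a distribution on the cube with independent blocks. In block $j$, choose $b$ positions uniformly at random and fill them with independent signs of mean $\sin\theta_j$. Fill the other $b^2-b$ positions with a uniformly random string of sum zero. Write $\mathsf E_\theta$ for the expectation.

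This distribution is invariant under permutations within each block, and its block sums have modulus at most $b$. Under the uniform distribution, each attainable block sum in that range has probability $\Omega(1/b)$. Its density relative to the uniform distribution is therefore $O(b^\kappa)$. Also, the entries of $X(z)$ lie in $[-1,1]$, with means $\sin\theta_j$ and variances at most $1/b$. So if $\sigma$ violates the lemma, then uniformly in $\theta$,

$$\mathsf E_\theta\sigma=\mathsf E_\theta\psi_0+O(1/b)=P(\sin\theta)+O(1/b).\tag{12}$$

Condition on the chosen positions and the strings of sum zero. A multilinear polynomial $p$ in the remaining independent signs satisfies

$$\mathsf E_\theta p^2=\sum_T\Big(\partial_Tp(\bar z)\prod_{i\in T}\cos\theta_{j(i)}\Big)^2,\qquad\bar z_i=\sin\theta_{j(i)},$$

where $T$ runs over the subsets of these signs and $j(i)$ is the block containing $i$. Hence $\mathsf E_\theta\sigma=\|q(\theta)\|^2$ for a vector $q$ of real trigonometric polynomials of degree at most $D$.

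By (12), $\|q\|=O(1)$. Bernstein's inequality, applied to each scalar projection of $q$, bounds its partial derivatives of order $d/2+1$ by $O(D^{d/2+1})$. Taylor's theorem then gives a vector $\tilde q$ of polynomials of degree at most $d/2$ such that, on the unit ball,

$$t^{-d/2}q(tX)=\tilde q(X)+O(tD^{d/2+1})=\tilde q(X)+O(1/D).$$

Equation (12) also gives $t^{-d}\|q(tX)\|^2=P(X)+O(t)$ there. Thus $P=\|\tilde q\|^2+O(1/D)$ on the unit ball. This is impossible for large $D$, because the cone of SOS polynomials of degree at most $d$ is closed and does not contain $P$. □

By Lemma A.1 and separation, there is a function $\Lambda$ with $|\Lambda|\le1$, with $\mathsf E\Lambda p^2\ge0$ whenever $\deg p\le D$, and with $\mathsf E\Lambda\psi_0\le-b^{-\kappa-1}$. Add the constant $\frac14b^{-\kappa-1-d}$ to $\Lambda$ and divide by the mean. The result is a pseudo-density $\Delta$ of degree $2D$ with

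$$\|\Delta\|_\infty\le8b^{\kappa+1+d},\qquad\mathsf E\Delta\psi_0\le-\tfrac14b^{-\kappa-1}.$$

Apply (11) to $\psi=\psi_0/(2b^d)$ with $\beta=\frac1{16}b^{-\kappa-1-d}$. The quantities $\mu$, $\|\Delta\|_\infty$, $1/\beta$ and $1/\mathsf E\psi$ are bounded by fixed powers of $D$. Taking $N$ to be a sufficiently large fixed power of $D$, we conclude that for large $D$, every factorization of $\psi_0(s_S)$ has order greater than $e^D+1$.

It remains to obtain such a factorization from a lift of $\mathbf Q$. Suppose that $n\ge lN$ and $\epsilon\le N^{-d/2}/b$. We can write $X(s_S)=A_SB_s$, where $B_s=I_l\otimes s$, and $A_S$ has exactly $\mu$ nonzero entries, all equal to $1/b$. Pad both matrices with zeros so that their inner dimension is $n$. Then $\|A_S\|\le\sqrt\kappa$ and $\|B_s\|=\sqrt N$.

By (2), $f\circ A_S\in\mathbf K_n\cap\mathbf B_n\subseteq\mathbf Q$. The affine function

$$\ell_s(g)=g\bullet(w\circ B_s^{\mathrm T})+1/b$$

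is nonnegative on $\mathbf K_n'+\epsilon\mathbf B_n$, and $\ell_s(f\circ A_S)=\psi_0(s_S)$. By (10), every lift of $\mathbf Q$ has size at least $e^D$.

The assumptions on $n$ and $\epsilon$ hold once $\min\{n,1/\epsilon\}$ exceeds a fixed power of $D$. Choosing the largest such $D$ completes the proof. □
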